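# WHEN ASSET CORRELATIONS FORCE LARGE CREDIT LOSSES: THE BEST CASE UNDER NORMAL MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asset correlation is the usual explanation for the clustering of defaults. We ask whether a correlation matrix can *force* large losses, in the sense that they have positive probability under every joint distribution with standard normal marginals and that matrix. Let $\lambda$ be the smallest eigenvalue of the matrix, and let every obligor be at least $t>0$ standard deviations from default. If $\lambda t^2\ge 12$, we show that some matching distribution keeps the portfolio loss within one exposure of its mean almost surely, for any number of obligors and any exposures. The same holds if $\lambda\ge 3/4$ and no default probability exceeds 0.3%. The order $1/t^2$ is optimal. For fixed $M\ge4$ and large $t$, the largest value of $\lambda t^2$ at which some matrix forces a loss above $M$ times the mean plus one exposure is $1/M$, up to logarithmic factors in $M$.

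## 1 INTRODUCTION

Latent variable models of credit risk are calibrated to the marginal distributions of the obligors' asset values and to their correlation matrix. These data do not determine the loss distribution. Frey and McNeil (2003) show that copulas with the same asset correlations can give very different tails. Ghosh and Juneja (2006) therefore maximize the probability of a large loss over all matching joint distributions, using a convergent sequence of linear programs.

Ghosh and Juneja also bound the expected shortfall by a ratio whose denominator is the *minimum* probability of a large loss. They expect this minimum to be positive in most cases of interest. Their argument needs the loss region to contain a whole slab in one coordinate, which happens only if a single exposure exceeds the loss threshold. This leaves a basic question. Can asset correlations alone compel many obligors to default together?

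Earlier bounds mostly use other information. With marginals alone, the existence of a constant sum is the joint mixability problem of Wang and Wang (2016). Babbs and Johnson (1999), Bernard et al. (2017) and Fontana et al. (2021) add default correlations or moments of the loss. Default correlations fix the variance of the loss, whereas asset correlations constrain it only indirectly. De Vecchi et al. (2026) study the effect of hidden dependence on tail risk, including in a normal copula credit portfolio. We know of no earlier result on whether a general asset correlation matrix is compatible with an essentially constant loss.

### 1.1 Formal Definition

The asset values $X=(X_1,\dots,X_d)$ have standard normal marginals and correlation matrix $\Sigma$, whose smallest eigenvalue is $\lambda$. In a factor model, $\lambda$ is at least the smallest idiosyncratic variance. Write $\phi$ and $\bar\Phi$ for the density and upper tail of a standard normal variable $N$.

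Obligor $i$ has exposure $e_i>0$ and defaults if $X_i\le -t_i$, which has probability $p_i=\bar\Phi(t_i)$. Throughout, $t>0$ is a lower bound on all the $t_i$, and $p=\bar\Phi(t)$. Put

$$L=\sum_i e_iI(X_i\le -t_i),\qquad \bar L=\sum_i e_ip_i,\qquad e_{\max}=\max_i e_i .$$

Let $\mathcal F$ be the set of distributions with the given marginals and correlations. We study

$$P_{\min}(u)=\min_{\mu\in\mathcal F}\ \mu(L>u). \tag{1}$$

The distributions with the given marginals form a weakly compact set. On this set the covariance matrix is continuous, by uniform integrability. So is the probability of each value of $L$, because the hyperplanes $\{x_i=-t_i\}$ carry no mass. Hence the minimum is attained. We say that $\Sigma$ *forces* a loss above $u$ if $P_{\min}(u)>0$.

We shall use the functions

$$\psi(x)=E(N-x)^+=\phi(x)-x\bar\Phi(x),\qquad h(x)=E[N^2;N\ge x]=\bar\Phi(x)+x\phi(x).$$

The classical continued fraction bounds on the Mills ratio give

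$$\frac{\phi(x)}{x^2+3}\le\psi(x)\le\frac{\phi(x)}{x^2+1},\qquad x>0. \tag{2}$$

### 1.2 Contributions

The main result (Theorem 3.1) gives explicit conditions, free of $d$ and of the exposures, under which some $\mu\in\mathcal F$ has $|L-\bar L|<e_{\max}$ almost surely. The marginals and all the correlations are matched exactly. Theorem 3.2 caps the loss at a multiple of its mean under a weaker condition on $\lambda$, for large $t$.

Theorem 4.1 shows that these conditions have the right order as $t\to\infty$. The smallest eigenvalue that guarantees an essentially constant loss in every portfolio is thus of order $1/t^2$, or equivalently $1/\log(1/p)$. Section 5 finds the exact threshold for equicorrelated portfolios with an integer expected number of defaults. It is far smaller, so the usual homogeneous example does not reveal the general answer. Section 6 draws the consequences for expected shortfall.

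The proofs borrow three devices. Sampling a normal vector from the solution of a semidefinite program follows Goemans and Williamson (1995), and rescaling a random sample until it is feasible follows Nemirovski et al. (1999). Defaults are selected by a weighted form of the pivotal method of Deville and Tillé (1998). What has to be added is a way to restore exact normal marginals without disturbing either the conditional means or the loss.

## 2 MATCHING COVARIANCES UNDER A LOSS CONSTRAINT

Fix a set $U$ of permitted loss values. Call a random vector *admissible* if it has standard normal marginals and $L\in U$ almost surely. Our first result reduces exact matching of covariances to an inequality. We write $\preceq$ for the positive semidefinite order and $\langle A,B\rangle=\operatorname{tr}(AB)$.

**Proposition 2.1** *Suppose that for every $d\times d$ correlation matrix $\Gamma$ there are an admissible $X$ and a random vector $m$ in the column space of $\Gamma$ such that*

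$$E(X-m)(X-m)^T\preceq\delta I .$$

*Then every correlation matrix $\Sigma\succeq\delta I$ is the covariance matrix of an admissible vector.*

**Proof:** The set $\mathcal C$ of covariance matrices of admissible vectors is nonempty and convex. It is compact by the remarks following (1). If $\Sigma\notin\mathcal C$, there is a symmetric $A$ with

$$\langle A,\Sigma\rangle<\langle A,\Sigma'\rangle\qquad\text{for all }\Sigma'\in\mathcal C. \tag{3}$$

Let $\Gamma$ minimize $\langle A,\Gamma\rangle$ over all correlation matrices. The dual program maximizes $\operatorname{tr}\Lambda$ over diagonal $\Lambda\preceq A$. Both programs are strictly feasible, so their values agree and are attained (Vandenberghe and Boyd 1996).

Subtracting the optimal $\Lambda$ from $A$ preserves (3), since $\Sigma$ and $\Sigma'$ have unit diagonals. We may therefore assume that $A\succeq0$ and $\langle A,\Gamma\rangle=0$, so that $A\Gamma=0$. For the corresponding $X$ and $m$ we have $Am=0$, and

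$$\langle A,\operatorname{Cov}X\rangle=E(X-m)^TA(X-m)\le\delta\operatorname{tr}A\le\langle A,\Sigma\rangle .$$

This contradicts (3). □

### 2.1 Selecting the Defaults

We shall specify the conditional distribution of each obligor given a common scenario $G$. The next result couples these distributions so that the loss stays near its conditional mean.

**Proposition 2.2** *Let $K_1,\dots,K_d$ be probability measures on $\mathbb R$ that depend measurably on a random vector $G$, with each $EK_i$ standard normal. Let $m_i$ be the mean of $K_i$, and let $q_i=K_i(-\infty,-t_i]$. There is a vector $X$ whose conditional marginals given $G$ are the $K_i$, such that $|L-\sum_ie_iq_i|<e_{\max}$ almost surely and*

$$E(X-m)(X-m)^T\preceq\operatorname{diag}(1-Em_i^2)+4h(t)I. \tag{4}$$

**Proof:** Condition on $G$ and start from the point $Q=q$ of $[0,1]^d$. While at least two coordinates are fractional, take the first two, say $i$ and $j$. The line on which $e_iQ_i+e_jQ_j$ keeps its value meets the unit square in a segment. Move $(Q_i,Q_j)$ to one of the two ends, with probabilities that give the step mean zero. Each step makes at least one more coordinate an integer. If one fractional coordinate remains, replace it by a Bernoulli variable with that mean.

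The final point $D\in\{0,1\}^d$ has mean $q$. Only the Bernoulli step changes the weighted sum, and it does so by less than $e_{\max}$. The steps are martingale differences with at most two nonzero coordinates. Their orthogonality and the inequality $(x+y)^2\le2x^2+2y^2$ give

$$\operatorname{Cov}D\preceq2\operatorname{diag}(\operatorname{Var}D_i). \tag{5}$$

Given $D$, draw the $X_i$ independently from $K_i$, conditioned on default if $D_i=1$ and on survival otherwise. Let $a_i$ and $b_i$ be the two conditional means, taken as zero if the conditioning event is null. The mean of $X_i$ given $D$ is affine in $D_i$, with variance

$$\beta_i=q_i(1-q_i)(a_i-b_i)^2 .$$

The law of total covariance and (5) yield

$$\operatorname{Cov}(X\mid G)\preceq\operatorname{diag}(\operatorname{Var}K_i+\beta_i).$$

Now $E\operatorname{Var}K_i=1-Em_i^2$, and $\beta_i\le2q_ia_i^2+2q_i(1-q_i)b_i^2$. By Jensen's inequality,

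$$q_ia_i^2\le\int_{x\le-t_i}x^2\,dK_i,\qquad q_i(1-q_i)b_i^2\le q_it_i^2+\int_{x\ge t_i}(x^2-t_i^2)\,dK_i .$$

Each right-hand side has expectation $h(t_i)\le h(t)$. This proves (4). □

## 3 A SHRINKAGE CONSTRUCTION

We can now state the main results.

**Theorem 3.1** *Suppose that either*

*(a) $\lambda t^2\ge12$, or*

*(b) $\lambda\ge3/4$ and $p_i\le0.003$ for all $i$.*

*Then $|L-\bar L|<e_{\max}$ almost surely under some $\mu\in\mathcal F$. In particular, $P_{\min}(u)=0$ for all $u\ge\bar L+e_{\max}$.*

**Theorem 3.2** *There is an absolute constant $C$ with the following property. For each $M\ge4$ there is a number $t_0(M)$ such that, if $t\ge t_0(M)$ and*

$$\lambda t^2\ge C\,\frac{\log^2M}{M},$$

*then $P_{\min}(M\bar L+e_{\max})=0$.*

Both follow from one construction. We shrink a normal vector until few of its coordinates are extreme. The missing defaults are then put back, each balanced by an equally likely gain of the same size.

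Fix a correlation matrix $\Gamma$, a budget $B\ge1$ and scales $1>s_1>s_2>\cdots$ that decrease to $0$. Let $G$ be centered normal with covariance $\Gamma$, and set

$$J=\min\Big\{j\ge1:\ \sum_ie_iI(s_j|G_i|\ge t_i)\le B\bar L\Big\},\qquad Y=s_JG .$$

The index $J$ is finite and is an even function of $G$. Hence $Y$ is symmetric about the origin. It lies in the column space of $\Gamma$, because all coordinates share the same scale.

Let $\chi=\phi/\bar\Phi$ be the normal hazard rate, which is increasing and satisfies $\chi(x)\ge x$. For $0<s<1$, the quantity

$$\log\frac{\bar\Phi(x)}{\bar\Phi(x/s)}=\int_1^{1/s}x\chi(xy)\,dy$$

increases in $x>0$ and is at least $x^2\log(1/s)$. Write $s_j=e^{-\kappa_j/t^2}$. Markov's inequality then gives

$$P(J>j)\le\frac{2\sum_ie_i\bar\Phi(t_i/s_j)}{B\bar L}\le\frac{2\bar\Phi(t/s_j)}{Bp}\le\frac2Be^{-\kappa_j}. \tag{6}$$

The inequality $e^x\ge1+x$ gives two further estimates:

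$$1-EY_i^2\le\frac2{t^2}E[\kappa_JG_i^2],\qquad \frac{\phi(y/s_j)}{s_j\phi(y)}\le\exp\Big(-\kappa_j\frac{y^2-1}{t^2}\Big). \tag{7}$$

**Proposition 3.3** *Suppose that $p<1/4$ and that some $y_0\in(0,t]$ satisfies*

$$\theta:=\sum_{j\ge1}\frac{\phi(y_0/s_j)}{s_j\phi(y_0)}\le1,\qquad(1-s_1)\psi(y_0)\ge\phi(t). \tag{8}$$

*Put $m=(1-4p)Y$ and $\varepsilon(t)=8p+4h(t)$. There is a vector $X$ with standard normal marginals such that $L<(B+1)\bar L+e_{\max}$ almost surely and*

$$E(X-m)(X-m)^T\preceq\Big(\max_i(1-EY_i^2)+\varepsilon(t)\Big)I. \tag{9}$$

*If $B=1$ and $\theta\le1/2$, then $X$ can be chosen so that also $|L-\bar L|<e_{\max}$ almost surely.*

**Proof:** For every Borel set $A$ we have $P(Y_i\in A)\le\sum_jP(s_jG_i\in A)$. Each ratio $\phi(y/s_j)/\phi(y)$ decreases in $|y|$. So $Y_i$ has an even density $g_i$ with

$$g_i(y)\le\theta\phi(y)\qquad\text{for }|y|\ge y_0. \tag{10}$$

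In particular, $f_i:=P(Y_i\le-t_i)\le\theta p_i$.

We first repair the central part of each marginal. Let $\nu_i$ and $H_i$ be the distributions of $Y_i$ and of $N$, each conditioned to lie in $(-t_i,t_i)$. We claim that

$$E[(Y_i-x)^+;Y_i<t_i]\le E[(N-x)^+;N<t_i],\qquad x\ge0. \tag{11}$$

For $x\ge y_0$ this follows from (10). For $0\le x\le y_0$, the bound $(Y_i-x)^+\le s_1(G_i-x)^+$ shows that the left side is at most $s_1\psi(x)$. The right side is at least

$$\psi(x)-E[N;N\ge t_i]\ge\psi(x)-\phi(t).$$

Since $\psi$ decreases, (8) proves the claim.

As $1-2f_i\ge1-2p_i$, inequality (11) implies

$$\int(y-x)^+d\nu_i(y)\le\int(y-x)^+dH_i(y)$$

for $x\ge0$. Both distributions are symmetric, so this extends to all real $x$. Thus $\nu_i$ precedes $H_i$ in convex order. By the theorem of Strassen (1965), there is a probability kernel $S_i(y,\cdot)$ with mean $y$ that carries $\nu_i$ to $H_i$. It is concentrated on $(-t_i,t_i)$ for $\nu_i$-almost every $y$. For $|y|\ge t_i$, let $S_i(y,\cdot)$ be the point mass at $y$.

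We next supply the missing tails. Let $T_i$ be the measure with density

$$\big(\phi(y)-(1-4p)g_i(y)\big)\,I(|y|\ge t_i).$$

It is nonnegative by (10), and it is symmetric. Each of its tails has mass $r_i=p_i-(1-4p)f_i\le p$. Let $w$ be any function of $G$ with $0\le w\le2$ and $Ew=1$, and define

$$K_i=(1-4p)S_i(Y_i,\cdot)+wT_i+(4p-2wr_i)H_i. \tag{12}$$

This is a probability measure. The average $EK_i$ has density $\phi$ on $|y|\ge t_i$. On $(-t_i,t_i)$ it equals $H_i$ multiplied by

$$(1-4p)(1-2f_i)+4p-2r_i=1-2p_i .$$

So $EK_i$ is standard normal. The last two terms of (12) are symmetric, so $K_i$ has mean $m_i$. Proposition 2.2 now gives (9), because $1-Em_i^2\le1-EY_i^2+8p$.

It remains to choose $w$. Let $L_0=\sum_ie_iI(Y_i\le-t_i)$, which is at most $B\bar L$ by the definition of $J$. The conditional mean loss is

$$\sum_ie_iq_i=(1-4p)L_0+w\sum_ie_ir_i .$$

The choice $w=1$ makes this at most $(B+1)\bar L$. If $B=1$ and $\theta\le1/2$, choose instead

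$$w=\frac{\bar L-(1-4p)L_0}{\sum_ie_ir_i}.$$

Then $w\ge0$ and $Ew=1$. Also $w\le2$, because $r_i\ge p_i/2$. The conditional mean loss now equals $\bar L$ almost surely. In both cases Proposition 2.2 gives the stated bound on $L$. □

By Proposition 2.1, it suffices in each theorem to verify (8) and to bound the coefficient in (9) by $\lambda$, uniformly in $\Gamma$.

**Proof of Theorem 3.1:** Take $B=1$.

(a) Since $\lambda\le1$, we have $t^2\ge12$. Take $\kappa_j=4j$ and $y_0=0.6t$. Then

$$4(y_0^2-1)/t^2\ge1.44-1/3>\log3,$$

so (7) gives $\theta\le1/2$. By (2) and the bound $1-s_1\ge4/(t^2+4)$,

$$\frac{(1-s_1)\psi(y_0)}{\phi(t)}\ge\frac{4e^{0.32t^2}}{(t^2+4)(0.36t^2+3)} .$$

The right side exceeds $1.5$ at $t^2=12$ and increases from there. Thus (8) holds.

Equation (6) and the Cauchy–Schwarz inequality give $E[G_i^2;J>j]\le\sqrt6\,e^{-2j}$. By (7),

$$1-EY_i^2\le\frac8{t^2}\Big(1+\sum_{j\ge1}E[G_i^2;J>j]\Big)\le\frac8{t^2}\Big(1+\frac{\sqrt6}{e^2-1}\Big)<\frac{11.1}{t^2}.$$

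Finally, $t^2\varepsilon(t)\le(12t+4t^3)\phi(t)<0.3$ for $t^2\ge12$. The coefficient in (9) is therefore below $12/t^2\le\lambda$.

(b) We may take $p=0.003$. Then $2.747<t<2.748$, $\phi(t)<0.0092$ and $\varepsilon(t)<0.138$. Take $s_j=(2/3)^j$ and $y_0=1.4$.

The first two terms of $\theta$ are below $0.441$ and $0.043$, and the rest sum to less than $0.001$. So $\theta<1/2$. Also $\psi(1.4)/3>0.012>\phi(t)$, so (8) holds.

Since $\bar\Phi(1.5t)<2\times10^{-5}$, equation (6) gives

$$P(J>1)<0.0134<2\bar\Phi(2.45).$$

Among events of probability at most $2\bar\Phi(2.45)$, the integral of $G_i^2$ is largest on $\{|G_i|\ge2.45\}$. Hence $E[G_i^2;J>1]\le2h(2.45)<0.112$, and

$$1-EY_i^2\le1-\tfrac49(1-0.112)<0.606 .$$

The coefficient in (9) is below $0.606+0.138<3/4$. □

**Proof of Theorem 3.2:** Take $B=M/2$, so that $B+1\le M$. Take $y_0=t/2$, $\kappa_1=16/M$, and $\kappa_j=8(j-1)\log M$ for $j\ge2$.

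If $t^2\ge8$, then $(y_0^2-1)/t^2\ge1/8$. For $M\ge4$, (7) gives

$$\theta\le e^{-2/M}+\frac1{M-1}\le\frac M{M+2}+\frac1{M-1}\le1 .$$

By (2), the second condition in (8) holds for all $t$ beyond a bound that depends only on $M$.

Equation (6) gives $P(J>1)\le4/M$. Using $y^+\le4e^{y/4}$ and $Ee^{N^2/4}=\sqrt2$, we obtain

$$E[G_i^2;J>1]\le4\log M\cdot P(J>1)+E(N^2-4\log M)^+\le\frac{16\log M+4\sqrt2}{M}.$$

For $j\ge2$, equation (6) and the Cauchy–Schwarz inequality give $E[G_i^2;J>j]\le\sqrt3\,M^{-4(j-1)}$. Since $\kappa_J\le\kappa_1+8(J-1)\log M$, (7) yields

$$t^2(1-EY_i^2)\le\frac{32}M+16\log M\sum_{j\ge1}E[G_i^2;J>j]\le C'\,\frac{\log^2M}M$$

with $C'$ absolute. As $t^2\varepsilon(t)\to0$, the theorem holds with $C=C'+1$. □

## 4 PORTFOLIOS WITH FORCED LOSSES

The construction above pays for shrinking the common factors with idiosyncratic variance. We now exhibit portfolios in which a cost of this order cannot be avoided.

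**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $M\ge4$ and*

$$x_M=\frac{c}{M\log^{3/2}M}.$$

*For all sufficiently large $t$, depending on $M$, there are arbitrarily large portfolios with $e_i=1$, $t_i=t$ and $\lambda t^2=x_M$ for which $P_{\min}(M\bar L)\ge x_M$.*

Applying this with $2M$ in place of $M$, to a portfolio large enough that $M\bar L\ge1$, forces a loss above $M\bar L+e_{\max}$. So the order $1/t^2$ in Theorem 3.1(a) is optimal, and Theorem 3.2 is optimal up to logarithmic factors in $M$.

**Proof:** Let $z>3$ solve $e^{(z^2-1)/2}=4Mz^2$, and put $\alpha=\bar\Phi(z)$. Then $z^2=O(\log M)$, and (2) gives $\alpha\ge1/(20Mz^3)$. For a suitable absolute $c$, therefore,

$$x_M\le\frac\alpha4,\qquad \frac{e^{-z^2}}{Mz^2}<\frac\alpha8. \tag{13}$$

Let $t>z$, $a=z/t$ and $\lambda=x_M/t^2$. For $n\ge2$, consider three kinds of unit vectors in $\mathbb R^{n+1}$, whose coordinates we number $0,\dots,n$:

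1. the *axis* vectors $u_0,\dots,u_n$ of the standard basis;
2. the *flat* vectors $(0,\sigma/\sqrt n)$, for $\sigma\in\{-1,1\}^n$;
3. the *tilted* vectors $(a,\sqrt{1-a^2}\,\sigma/\sqrt n)$, for $\sigma\in\{-1,1\}^n$.

Attach a group of $n$ obligors to each vector. If obligor $i$ has vector $b(i)$, set

$$\Sigma_{ij}=(1-\lambda)\,b(i)^Tb(j)+\lambda I(i=j).$$

Since $d>n+1$, the smallest eigenvalue is $\lambda$. At least a third of the obligors are tilted.

Let $X$ have any distribution in $\mathcal F$. Below, $o(1)$ refers to $n\to\infty$ with $M$ and $t$ fixed, uniformly over $\mathcal F$. Let $\bar X_b$ be the average of the group with vector $b$, and put

$$Z_k=\bar X_{u_k},\qquad V=\Big(\frac1n\sum_{k=1}^nZ_k^2\Big)^{1/2}.$$

The covariances give $EV^2\ge1-\lambda$, and $E(\bar X_b-b^TZ)^2=2\lambda/n$ for flat and tilted $b$. Jensen's inequality gives $EZ_k^4\le3$ and $EV^4\le3$.

We use the mean central limit theorem (Goldstein 2010). For independent fair signs $\sigma_k$, the Wasserstein-1 distance between $\sum_kc_k\sigma_k$ and the centered normal of equal variance is at most

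$$\frac{\sum_k|c_k|^3}{\sum_kc_k^2}\le\max_k|c_k| .$$

Let $f$ be convex and 1-Lipschitz, and let $A$ be an event determined by $X$. Apply Jensen's inequality within each tilted group, replace $\bar X_b$ by $b^TZ$, and apply the theorem to the average over $\sigma$ with $Z$ fixed. Since $E\max_{1\le k\le n}|Z_k|/\sqrt n\le(3/n)^{1/4}$, we obtain

$$\frac1{n2^n}\sum_{i\text{ tilted}}E[f(X_i);A]\ge E\big[f\big(aZ_0+\sqrt{1-a^2}\,VN\big);A\big]-o(1), \tag{14}$$

where $N$ is independent of $X$. The same inequality holds for the flat obligors, with $a$ replaced by $0$.

The flat obligors keep $V$ close to $1$. Take $f(x)=(x-y)^+$ with $y>0$, and let $A$ be the whole space. For every $\gamma>0$,

$$\psi(y)+o(1)\ge E(VN-y)^+\ge P(V>1+\gamma)\,\psi\big(y/(1+\gamma)\big).$$

Letting $n\to\infty$ and then $y\to\infty$ shows that $P(V>1+\gamma)=o(1)$. With $EV^4\le3$, this gives $E(V^2-1)^+=o(1)$, and so $E(1-V^2)^+\le\lambda+o(1)$. Markov's inequality and (13) yield

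$$P(V^2<1-t^{-2})\le\alpha/4+o(1). \tag{15}$$

Next, a member $i$ of the group $u_0$ satisfies $E(X_i-Z_0)^2\le\lambda$. For large $t$, Chebyshev's inequality gives

$$P(Z_0\le-z)\ge\bar\Phi(z+\lambda^{1/4})-\sqrt\lambda\ge7\alpha/8. \tag{16}$$

Finally, consider the event

$$A=\{Z_0\le-z,\ V^2\ge1-t^{-2},\ L\le M\bar L\}.$$

Apply (14) with $f(x)=(-t-x)^+$. Put $\Delta=z^2/t$ and $\tau=\sqrt{(1-a^2)(1-t^{-2})}$. Since $f$ is decreasing and convex, the expectation on the right of (14) is at least $P(A)\,\tau\psi((t-\Delta)/\tau)$.

For the left side, use

$$f(x)\le\Delta\, I(x\le-t)+(-t-\Delta-x)^+ .$$

On $A$, at most a fraction $3Mp$ of the tilted obligors default. Hence

$$P(A)\Big[\tau\psi\Big(\frac{t-\Delta}\tau\Big)-3Mp\Delta\Big]\le\psi(t+\Delta)+o(1). \tag{17}$$

As $t\to\infty$, we have $(t-\Delta)^2/\tau^2-t^2\to1-z^2$, and (2) gives $\psi(t)\sim\phi(t)/t^2\sim p/t$. The bracket in (17), divided by $\psi(t)$, therefore tends to

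$$e^{(z^2-1)/2}-3Mz^2=Mz^2,$$

while $\psi(t+\Delta)/\psi(t)\to e^{-z^2}$. By (13), $P(A)\le\alpha/8+o(1)$ for every sufficiently large fixed $t$.

Combining this with (15) and (16) gives $P(L>M\bar L)\ge\alpha/2-o(1)$. This exceeds $x_M$ for all large $n$. □

These portfolios are very large and have correlations of both signs. We have not determined the best constant in Theorem 3.1(a), or the correct power of $\log M$.

## 5 HOMOGENEOUS PORTFOLIOS

For one group of identical obligors the threshold can be found exactly, and normality is not needed. Let the common marginal $F$ be continuous with unit variance, let the default threshold be $F^{-1}(p)$, and let all exposures be $1$. Define

$$W^2=\int_0^1\big(F^{-1}(p+(1-p)s)-F^{-1}(ps)\big)^2\,ds .$$

**Theorem 5.1** *Suppose that $k=dp$ is an integer with $0<k<d$, and that all pairwise correlations equal $\rho\in[0,1]$. A matching distribution with $L=k$ almost surely exists if and only if*

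$$\rho\le\rho^*:=1-\frac d{d-1}\,p(1-p)W^2 .$$

**Proof:** Suppose that $L=k$ almost surely. Choose a defaulter $i_1$ and a survivor $i_2$ independently and uniformly, given $X$. Then $X_{i_1}$ and $X_{i_2}$ have distribution $F$ conditioned on default and on survival, respectively. The comonotone coupling minimizes their mean squared difference, so $E(X_{i_1}-X_{i_2})^2\ge W^2$. Hence

$$d(d-1)(1-\rho)=\sum_{i<j}E(X_i-X_j)^2\ge k(d-k)W^2,$$

which is the stated condition.

Conversely, select a uniformly random set of $k$ defaulters and an independent uniform variable $S$ on $(0,1)$. Give all defaulters the value $F^{-1}(pS)$ and all survivors the value $F^{-1}(p+(1-p)S)$. This exchangeable distribution has marginals $F$ and attains equality above, so its correlation is $\rho^*$.

If the values are instead drawn independently given the set of defaulters, the correlation is negative, since the default indicators are negatively correlated. Mixtures of the two distributions attain every $\rho$ with $0\le\rho\le\rho^*$. □

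For normal marginals, the two conditional means differ by $\phi(t)/(p(1-p))$. The quantity $W^2$ exceeds the square of this difference by at most the sum of the two conditional variances. At $p=1\%$ this gives $W^2<8.3$ and $\rho^*>0.91$. Asset correlations of 90% are thus compatible with exactly 1% of the obligors defaulting in every scenario.

As $p\to0$, the critical eigenvalue $1-\rho^*$ is asymptotic to $pt^2$. This is far below the order $1/t^2$ that general matrices require.

## 6 CONSEQUENCES FOR OTHER RISK MEASURES

Return to normal marginals, and assume either condition of Theorem 3.1. Ghosh and Juneja (2006, equation 23) enclose the expected shortfall $E[L-u\mid L>u]$ between

$$\frac{\min_{\mathcal F}E(L-u)^+}{\max_{\mathcal F}P(L>u)}\qquad\text{and}\qquad\frac{\max_{\mathcal F}E(L-u)^+}{P_{\min}(u)} .$$

For $\bar L+e_{\max}\le u<\sum_ie_i$, both minima vanish. Both maxima are positive, as the multivariate normal distribution shows. The enclosure is therefore $[0,\infty]$, even if all four optimization problems are solved exactly.

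The best-case value-at-risk is below $\bar L+e_{\max}$ at every confidence level. With unit exposures, the loss in Theorem 3.1 takes only the values $\lfloor\bar L\rfloor$ and $\lceil\bar L\rceil$. For any convex $f$, this distribution minimizes $Ef(L)$ among all integer-valued losses with mean $\bar L$. To see this, apply Jensen's inequality to the linear interpolation of $f$ between integers. In this case the best possible lower bound on $Ef(L)$ is the same whether or not the correlation matrix is known.

## REFERENCES

Babbs, S. H., and A. E. Johnson. 1999. Severe loss probabilities in portfolio credit risk models. MPRA Paper 22929, revised 2004.

Bernard, C., L. Rüschendorf, S. Vanduffel, and J. Yao. 2017. How robust is the value-at-risk of credit risk portfolios? *European Journal of Finance* 23:507–534.

De Vecchi, C., M. Nendel, and S. Vanduffel. 2026. Hidden dependence and aggregate tail risk. arXiv:2606.30193.

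Deville, J.-C., and Y. Tillé. 1998. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85:89–101.

Fontana, R., E. Luciano, and P. Semeraro. 2021. Model risk in credit risk. *Mathematical Finance* 31:176–202.

Frey, R., and A. J. McNeil. 2003. Dependent defaults in models of portfolio credit risk. *Journal of Risk* 6:59–92.

Ghosh, S., and S. Juneja. 2006. Computing worst-case tail probabilities in credit risk. In *Proceedings of the 2006 Winter Simulation Conference*.

Goemans, M. X., and D. P. Williamson. 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42:1115–1145.

Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38:1672–1689.

Nemirovski, A., C. Roos, and T. Terlaky. 1999. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 86:463–473.

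Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36:423–439.

Vandenberghe, L., and S. Boyd. 1996. Semidefinite programming. *SIAM Review* 38:49–95.

Wang, B., and R. Wang. 2016. Joint mixability. *Mathematics of Operations Research* 41:808–826.
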